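# The price of confidence in the validation of stochastic approximation

Claude

*Autonomous unpublished manuscript*

**Abstract** Lan, Nemirovski and Shapiro built confidence bounds for the optimal value of a convex stochastic program from $N$ calls to an oracle that reports values with noise of size $Q$ and stochastic subgradients of size $M$. At risk $\exp\{-\Omega^2\}$, the coefficient of $\Omega/\sqrt N$ is of order $Q$ in their upper bound and at least $Q+M$ in their lower bound. We determine, up to logarithmic factors, how far the second coefficient can be reduced. We assume that $Q\le M$, the noises are sub-Gaussian, each call uses a fresh sample, and the subgradients are only required to be unbiased. For subsets of the unit Euclidean ball of unrestricted dimension and $N\ge (M/Q)^6\Omega^2$, the minimax width of an accuracy certificate is $(M+Q^{1/3}M^{2/3}\Omega)/\sqrt N$, up to absolute constants and a factor $\ln^{1/6}(eM/Q)$. On the simplex in $\mathbb R^n$, with subgradients measured in $\ell_q$, $q\ge2$, and $N$ large, the best coefficient is $\min\{nQ,\,Q^{1/(q+1)}M^{q/(q+1)}\}$. The lower bounds come from an explicit example. The upper bounds count oracle calls only.

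**Keywords** Stochastic approximation · Accuracy certificates · Minimax lower bounds · Large deviations estimates · Mirror descent algorithm

**Mathematics Subject Classification** 62L20 · 90C15 · 90C25 · 62C20

## 1 Introduction

We study the convex stochastic program

$$\mathrm{Opt}=\min_{x\in X}\{f(x):=\mathbb E[F(x,\xi)]\},\tag{1.1}$$

where $X\subset\mathbb R^n$ is convex and compact. A Stochastic Approximation (SA) method uses each realization of $\xi$ once, to obtain a noisy value and a noisy subgradient at a single point. The Sample Average Approximation (SAA) method has the whole functions $F(\cdot,\xi_t)$ at its disposal.

Lan, Nemirovski and Shapiro [13] showed that Mirror Descent SA can validate its own output. After $N$ steps it delivers confidence bounds

$$\underline f^N-(\mu_-+\sigma_-\Omega)N^{-1/2}\quad\text{and}\quad\overline f^N+\sigma_+\Omega N^{-1/2}\tag{1.2}$$

for Opt, with a risk that decays exponentially in $\Omega^2$ for $\Omega\le\sqrt N$. Let $Q$ be the size of the noise in the values, $M$ the size of the stochastic subgradients, and $\Lambda$ the radius of $X$ in the Mirror Descent setup. Then $\sigma_+=Q$, while $\mu_-$ is of order $\Lambda M$ and $\sigma_-$ is of order $Q+\Lambda M$.

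Guigues, Juditsky and Nemirovski [11] later showed that the SAA lower bound needs a correction of order only $Q\Omega/\sqrt N$. They also showed that a width of this order is unavoidable on the unit ball when $Q\ge M$. This leaves the case $Q\ll M$, in which values are observed much more accurately than subgradients. It arises, for instance, when subgradients are quantized or estimated by likelihood ratios. Is the asymmetry in (1.2) then necessary, or can $\sigma_-$ be brought down to $Q$?

We show that in Euclidean geometry the best coefficient is neither $Q$ nor $M$. In the oracle model of [13], with one call per realization of $\xi$ and with $Q\le M$, we prove the following.

- On the standard simplex, with sub-Gaussian noise and subgradients measured in $\ell_q$, $2\le q\le\infty$, no method has a coefficient of smaller order than
$$\sigma_*:=\min\{nQ,\;Q^{1/(q+1)}M^{q/(q+1)}\}.\tag{1.3}$$
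For $q=\infty$ the second entry is read as $M$. In high dimension, $\sigma_*=Q^{1/3}M^{2/3}$ for the Euclidean setup and $\sigma_*=M$ for the entropy setup.
- For large $N$, the coefficient $\sigma_*$ is attained up to a logarithmic factor. For $q=2$, the coefficient $Q^{1/3}M^{2/3}\ln^{1/6}(eM/Q)$ is attained on every convex compact subset of the unit ball, with $\mu_-=O(M)$ and no dependence on $n$.
- If only second moments are bounded, the coefficient on the simplex is at least of order $\min\{nQ,M\}$, for every $q\geq 2$.

Lower bounds of order $M\Omega/\sqrt N$ are known for methods that see only subgradients [6, 14]. Our upper bound shows that they do not survive when accurate values are also reported. Values are commonly used to select among independent runs (see, e.g., [2]), but each run then pays the full cost in $M$. Methods that use values alone [3, 5, 10, 17] have errors that grow polynomially with $n$, and must do so [19].

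Our example rests on convex functions that dip to depth $\varepsilon$ while their root mean square at each point is $O(\varepsilon/n)$. A related effect, for a different family, underlies the lower bound on the information ratio in [4]. To our knowledge, the trade-off (1.3) between the two kinds of noise is new.

Section 2 fixes the model. Section 3 presents the example and the main results, and Sect. 4 describes the method behind the upper bounds. Proofs are collected in the Appendix.

By $C$ and $c$ we denote positive absolute constants, which may change from line to line. We write $\|\cdot\|_p$ for the $\ell_p$ norm, with $1/p+1/q=1$, and $\mathrm{KL}$ for the Kullback–Leibler divergence. The standard simplex is $\mathcal S_n=\{x\in\mathbb R^n_+:\sum_ix_i=1\}$. Conditional expectation given the first $t$ steps of a method is denoted by $\mathbb E_{|t}$. We set $\kappa:=\ln(eM/Q)$.

## 2 Stochastic oracle and accuracy certificates

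Called at $x\in X$, the *stochastic oracle* draws a new independent $\xi$ and returns $F(x,\xi)$ and a vector $\mathsf G(x,\xi)$ such that $\mathsf g(x):=\mathbb E[\mathsf G(x,\xi)]\in\partial f(x)$. Both $F$ and $\mathsf G$ are Borel, and $F(\cdot,\xi)$ is convex. A *method* makes $N$ calls, possibly adaptive and randomized, and sees only the answers. It knows $X$, $Q$, $M$ and the required risk.

We use the two noise conditions of [13], each imposed for all $x\in X$:

**(A1)** $\ \mathbb E[(F(x,\xi)-f(x))^2]\le Q^2$ and $\mathbb E[\|\mathsf G(x,\xi)\|_q^2]\le M^2$.

**(A2)** $\ \mathbb E[\exp\{(F(x,\xi)-f(x))^2/Q^2\}]\le e$ and $\mathbb E[\exp\{\|\mathsf G(x,\xi)\|_q^2/M^2\}]\le e$.

Throughout, $0<Q\le M$ and $\Omega\ge2$. A method provides an *accuracy certificate of width* $W$ if it outputs $\tilde x\in X$ and numbers $\underline f,\overline f$ such that $\overline f-\underline f\le W$ and

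$$\mathrm{Prob}\{\underline f\le\mathrm{Opt}\le f(\tilde x)\le\overline f\}\ge1-\exp\{-\Omega^2\}\tag{2.1}$$

for every problem on $X$ satisfying (A2). The infimum of such widths is denoted by $W_X(N,\Omega)$.

We consider two setups.

**(E)** $X$ lies in the unit Euclidean ball, $q=2$, and $\Lambda:=1$. The prox-mapping $P_a(\zeta)$ is the Euclidean projection of $a-\zeta$ onto $X$, and $a_1$ is the point of $X$ nearest to the origin. For a ball of radius $R$, replace $M$ by $RM$.

**(S)** $X=\mathcal S_n$ with $n\ge6$, $2\le q\le\infty$, and $\Lambda:=\sqrt{\ln n}$. The point $P_a(\zeta)\in X$ has coordinates proportional to $a_i\exp\{-\zeta_i\}$, and $a_1$ is the barycenter.

In both setups, the basic Mirror Descent inequality [13, Lemma 1] implies that for $a_{t+1}=P_{a_t}(\gamma\zeta_t)$ and $\gamma>0$,

$$\sum_{t=1}^T\zeta_t^T(a_t-x)\le\frac{\Lambda^2}{\gamma}+\frac\gamma2\sum_{t=1}^T\|\zeta_t\|_q^2,\qquad\forall x\in X.\tag{2.2}$$

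We also use [13, Lemma 2, Case A]. Under (A2), for adaptively chosen $x_t$ and any $L>0$, it gives

$$\mathrm{Prob}\Big\{\Big|\frac1T\sum_{t=1}^T[F(x_t,\xi_t)-f(x_t)]\Big|>Q\sqrt{3L/T}\Big\}\le2e^{-L}.\tag{2.3}$$

## 3 Best possible accuracy certificates

### 3.1 Lower bounds

Let $2k\le n$. On $\mathcal S_n$, consider the convex functions

$$f_0\equiv0,\qquad f_{ij}(x):=-2\varepsilon\min\{x_i,x_{k+j}\},\quad1\le i,j\le k.\tag{3.1}$$

Each $f_{ij}$ has minimum $-\varepsilon$. Since $\min\{x_i,x_{k+j}\}^2\le x_ix_{k+j}$, we have

$$\frac1{k^2}\sum_{i,j}f_{ij}(x)^2\le\frac{4\varepsilon^2}{k^2}\Big(\sum_{i\le k}x_i\Big)\Big(\sum_{j\le k}x_{k+j}\Big)\le\frac{\varepsilon^2}{k^2},\qquad\forall x\in\mathcal S_n.\tag{3.2}$$

So, for the purpose of excluding all the $f_{ij}$, the values behave as if their noise were $kQ$. Subgradient noise spread over $2k$ coordinates has size about $Mk^{-1/q}$ in each of them. Balancing the two sizes gives (1.3).

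**Theorem 1** *Consider setup* (S), *let $2\le\Omega\le\sqrt N$, and put $\varepsilon:=\sigma_*\Omega/(15\sqrt N)$. Let a method make $N$ oracle calls.*

(i) *Suppose it outputs a number $\underline f$ with $\mathrm{Prob}\{\underline f>\mathrm{Opt}\}\le\exp\{-\Omega^2\}$ for every problem satisfying* (A2). *Then, for one such problem with $f\equiv0$,*
$$\mathrm{Prob}\{\underline f\le\mathrm{Opt}-\varepsilon\}>1/2.$$

(ii) *Suppose it outputs a point $\tilde x\in X$. Then, for some problem satisfying* (A2),
$$\mathrm{Prob}\{f(\tilde x)-\mathrm{Opt}>\varepsilon/2\}>\exp\{-\Omega^2\}.$$

(iii) *Both statements hold with* (A1) *in place of* (A2) *and $\min\{nQ,M\}$ in place of $\sigma_*$.*

The term of (1.2) that does not involve $\Omega$ cannot be removed either. This is classical [1, 16]. We give a short proof because our oracle also reports values.

**Proposition 1** *Let $q=2$, $n\ge M/Q$ and $X=[-n^{-1/2},n^{-1/2}]^n$. Then $W_X(N,\Omega)\ge M/(40\sqrt N)$.*

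*Remark 1* In parts (i) and (ii), $\mathsf G$ is an unbiased quantization of the exact subgradient, with one bit per coordinate. The model of [13] admits this oracle, but $\mathsf G(x,\xi)$ is not a subgradient of $F(\cdot,\xi)$.

This feature is necessary. If $\mathsf G(x,\xi)\in\partial_xF(x,\xi)$, then with constant stepsizes the online bound $\underline f^N$ is at most $N^{-1}\sum_tF(x_*,\xi_t)$, where $x_*$ is optimal [13, Remark 1]. By (2.3), $\sigma_-=O(Q)$ then suffices. The example also needs each $\xi$ to be used only once, since otherwise differences of values would be exact. □

### 3.2 Upper bounds

For an integer $k\ge2$, put

$$m:=(n+1)\ln\Big(1+\frac{2k}{n+1}\Big),\qquad w_k:=\begin{cases}k^{-1/2}&\text{in setup (E)},\\ \min\{k^{-1/q},\sqrt{n/k}\}&\text{in setup (S)}.\end{cases}\tag{3.3}$$

Note that $2\le m\le2k$ and $w_k^2\ge1/k$.

**Theorem 2** *Consider setup* (E) *or* (S). *Let $k\ge2$ be an integer, let $w\in[w_k,1]$, and set*

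$$\sigma:=Qm\sqrt{\ln k}+Mw,\qquad\Gamma:=\Lambda^2w^{-2}+\Omega^2.$$

*Then for every $N\ge1$,*

$$W_X(N,\Omega)\le C\Big(\sigma\sqrt{\Gamma/N}+Mk^3\,\Gamma/N\Big).\tag{3.4}$$

Suitable choices of $k$ and $w$ give two-sided estimates.

**Corollary 1** *Let $N\ge(M/Q)^6\Omega^2$. With the supremum taken over all $n$ and all $X$ as in setup* (E),

$$c\,\frac{M+Q^{1/3}M^{2/3}\Omega}{\sqrt N}\le\sup_{n,X}W_X(N,\Omega)\le C\,\frac{M+\kappa^{1/6}Q^{1/3}M^{2/3}\Omega}{\sqrt N}.$$

**Corollary 2** *In setup* (S), *let $N\ge(M/Q)^{16}(\Omega^2+\ln n)$. Then*

$$\frac{\sigma_*\Omega}{30\sqrt N}\le W_X(N,\Omega)\le C\kappa^{3/2}\,\frac{M\sqrt{\ln n}+\sigma_*\Omega}{\sqrt N}.$$

*Remark 2* Corollary 1 can be read as a complexity statement. Up to the logarithmic factor, the number of calls needed to certify a small accuracy $\varepsilon$ at risk $\beta$ is of order

$$\varepsilon^{-2}\big(M^2+Q^{2/3}M^{4/3}\ln(1/\beta)\big),$$

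whereas (1.2) requires order $\varepsilon^{-2}M^2\ln(1/\beta)$. We do not know whether the powers of $\kappa$ are necessary, and we have not optimized the thresholds on $N$. Our method integrates over a large family of Mirror Descent trajectories, and we make no claim about its running time. □

## 4 A method that attains the bounds

After dividing the answers of the oracle by $M$, we may assume that $Q\le M=1$. Then $f$ is 1-Lipschitz in $\|\cdot\|_p$, the $\ell_p$-diameter of $X$ is at most 2, and $0\le f-\mathrm{Opt}\le2$ on $X$.

The method runs one Mirror Descent trajectory $a_{t,y}$ for each guess $y\in\mathbb R^n$ of the optimal solution, and maintains a probability distribution $\pi_t$ on the guesses. Under $\pi_t$, the points $a_{t,y}$ have at most $k$ principal directions with variance above $1/k$. Slopes along these directions are estimated from values. The subgradient is used only for the remaining directions, in which the points are close together. (That only the noise in the direction of the optimum matters is also exploited in [15].)

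Several ingredients are borrowed:

- Slopes are estimated from values by integration by parts, as in bandit optimization [3, 10]. Exponential weights were combined with smoothed estimates in [5].
- Weighting copies of a gradient method that run on penalized losses follows the design of [9].
- The polynomial weight factor and the comparison of shifted Gaussian measures are in the spirit of [7]. On the simplex we use Maurey's sampling argument [18] instead of Gaussian measures.
- Lemma 1 below is a regularized form of the outlier removal of [8].

### 4.1 Choosing the search point

Let $\pi$ be a probability measure on $\mathbb R^n$, and let $y\mapsto a_y\in X$ be Borel.

**Lemma 1** *There is a Borel set $A$ with $\pi(A)\ge31/32$ and the following property. Let $\rho:=\pi(\cdot\,|A)$, let $\bar a$ and $\Sigma$ be the mean and covariance of $a_y$ under $\rho$, and let $K:=\Sigma+k^{-1}I$. Then the vectors $e_y:=K^{-1/2}(a_y-\bar a)$ satisfy $\|e_y\|_2\le8\sqrt m$ for all $y\in A$.*

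Let $\theta(s):=s$ for $|s|\le1/8$, and $\theta(s):=\mathrm{sign}(s)\big(\frac14-\frac1{64|s|}\big)$ otherwise. This function is continuously differentiable, with $|\theta|\le1/4$ and $0\le\theta'\le1$. Put $\lambda:=256\sqrt{m\ln k}$.

For $z\in\mathbb R^n$ and $y\in A$, write $\theta_y$ and $\theta'_y$ for the values of $\theta$ and $\theta'$ at $z^Te_y/\lambda$. Define

$$h_y(z):=1+\theta_y-\int\theta_{y'}\,d\rho(y'),\qquad x(z):=\int h_y(z)\,a_y\,d\rho(y).\tag{4.1}$$

We have $1/2\le h_y\le3/2$ and $\int h_y\,d\rho=1$, so $x(z)\in X$. The Jacobian of $z\mapsto\lambda x(z)$ is

$$J(z):=\int\theta'_y\,(a_y-\bar a)\,e_y^T\,d\rho(y).$$

With the divergence taken in $z$, define

$$v_y:=K^{-1/2}(a_y-x(z)),\qquad u_y:=x(z)-a_y+Jv_y,\qquad s_y:=\lambda h_y\,z^Tv_y-\mathrm{div}(\lambda h_yv_y).\tag{4.2}$$

Given a number $b$, draw $z\sim\mathcal N(0,I)$, call the oracle at $x=x(z)$, and let $(F,G)$ be its answer. Set

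$$Y_y:=\begin{cases}h_y\,G^Tu_y-(F-b)\,s_y,&y\in A,\\ (F-b)/2,&y\notin A.\end{cases}\tag{4.3}$$

For $y\notin A$ we put $h_y:=0$.

**Lemma 2** *Suppose that* (A2) *holds and $0\le\mathrm{Opt}-b\le\Delta\le8$. Let $r:=\mathbb E[f(x)]-\mathrm{Opt}$ and $V:=\sigma^2+k^3(r+\Delta)$. Then*

$$\mathbb E[Y_y]=\mathbb E[h_y\,\mathsf g(x)^T(x-a_y)],\qquad y\in A,\tag{4.4}$$

$$\int\mathbb E[Y_y]\,d\pi\le\frac{r+\Delta}{64},\qquad\int\mathbb E[Y_y^2]\,d\pi\le CV,\qquad\sup_y\mathbb E|Y_y|^3\le Ck^3V.\tag{4.5}$$

### 4.2 Shrinking a confidence interval

A *stage* takes an interval $[b,b+\Delta]$, a number of steps $T$ and a level $L\ge1$. Put

$$\Gamma_L:=\Lambda^2w^{-2}+L,\qquad\eta:=\min\{\sigma^{-1}\sqrt{\Gamma_L/T},\;c_0k^{-3}\},\qquad\gamma:=\Lambda/\sqrt T,$$

where $c_0\in(0,1]$ is an absolute constant fixed in the proof. Define

$$\Phi(s):=1+s+s^2,\qquad\psi(s):=\sqrt{1+s^2}-1.$$

In setup (E), let $\pi_1:=\mathcal N(0,w^2I)$. In setup (S), let $\pi_1$ be the law of the average of $\lceil w^{-2}\rceil$ independent, uniformly chosen vertices of $\mathcal S_n$. Start with $a_{1,y}:=a_1$ for all $y$.

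At step $t=1,\dots,T$, apply Sect. 4.1 to $\pi_t$ and $a_{t,y}$. This gives $A_t$, $x_t$, $F_t$, $G_t$, $h_{t,y}$ and $Y_{t,y}$. Form the convex functions

$$\varphi_{t,y}(a):=h_{t,y}G_t^Ta+16\eta^{-1}\psi\big(\eta h_{t,y}G_t^T(a-y)\big),$$

and update

$$\pi_{t+1}(dy)\propto\Phi(\eta Y_{t,y})\,\pi_t(dy),\qquad a_{t+1,y}:=P_{a_{t,y}}\big(\gamma\nabla\varphi_{t,y}(a_{t,y})\big).\tag{4.6}$$

If $\Delta>8$ or $\Gamma_L>T$, simply take $x_t=a_1$ for all $t$. In either case the stage returns

$$\tilde x:=\frac1T\sum_{t=1}^Tx_t,\qquad\overline f:=\frac1T\sum_{t=1}^TF_t+Q\sqrt{3L/T}.$$

**Proposition 2** *There is an absolute constant $C_0$ with the following property. If* (A2) *holds and $\mathrm{Opt}\in[b,b+\Delta]$, then with probability at least $1-7e^{-L}$,*

$$\overline f-\Delta'\le\mathrm{Opt}\le f(\tilde x)\le\overline f,\qquad\text{where}\quad\Delta':=\frac\Delta4+C_0\Big(\sigma\sqrt{\Gamma_L/T}+k^3\,\Gamma_L/T\Big).$$

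The method of Theorem 2 runs such stages with doubling lengths. Each stage passes the interval $[\overline f-\Delta',\overline f]$ to the next.

## Appendix

**Theorem 1: proof**

*The oracles.* Put $k_*:=(M/Q)^{q/(q+1)}\ge1$, with $k_*=M/Q$ for $q=\infty$. Then $\sigma_*=Q\min\{n,k_*\}$. Let

$$k:=\min\{\lfloor n/2\rfloor,\lfloor3k_*\rfloor\}\ge3,\qquad\tau:=M(2k)^{-1/q}.$$

We have $kQ\ge\sigma_*/3$ and $\tau\ge M(6k_*)^{-1/q}\ge Qk_*/\sqrt6\ge\sigma_*/3$. In particular, $\varepsilon\le\tau/5$.

For $f_0$ take $\mathsf g\equiv0$. For $f_{ij}$, let $\mathsf g(x)$ have a single nonzero entry $-2\varepsilon$, in position $i$ if $x_i\le x_{k+j}$ and in position $k+j$ otherwise.

Let $\xi=(\zeta,U_1,\dots,U_{2k})$ have independent entries, with $\zeta$ standard normal and each $U_l$ uniform on $[-1,1]$. For each $f$ in (3.1), set $F(x,\xi):=f(x)+Q\zeta/2$. For $l\le2k$, set $\mathsf G_l(x,\xi):=\tau$ if $\tau U_l\le\mathsf g_l(x)$ and $\mathsf G_l(x,\xi):=-\tau$ otherwise. The other coordinates of $\mathsf G$ are zero.

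Then $\mathbb E[\mathsf G]=\mathsf g$, $\|\mathsf G\|_q=M$ and $\mathbb E\exp\{\zeta^2/4\}=\sqrt2$. Hence (A2) holds.

*The divergence.* Let $\mathbb P_0$ and $\mathbb P_{ij}$ be the laws of a complete run of the method, including its internal randomization. The divergence between the answers for $f_0$ and for $f_{ij}$ at a point $x$ is

$$\frac{2f_{ij}(x)^2}{Q^2}-\frac12\ln\Big(1-\frac{4\varepsilon^2}{\tau^2}\Big)\le\frac{2f_{ij}(x)^2}{Q^2}+\frac{3\varepsilon^2}{\tau^2}.$$

In the chain rule for $\mathrm{KL}(\mathbb P_0\|\mathbb P_{ij})$, the search points are distributed according to $\mathbb P_0$, which does not depend on $(i,j)$. So (3.2) applies and gives

$$\frac1{k^2}\sum_{i,j}\mathrm{KL}(\mathbb P_0\|\mathbb P_{ij})\le N\varepsilon^2\Big(\frac2{k^2Q^2}+\frac3{\tau^2}\Big)\le\frac{45N\varepsilon^2}{\sigma_*^2}=\frac{\Omega^2}5.\tag{A.1}$$

We now use a standard change-of-measure argument (cf. [12]). For any event $E$, data processing gives

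$$\mathrm{KL}(\mathbb P_0\|\mathbb P_{ij})\ge\mathbb P_0(E)\ln\frac1{\mathbb P_{ij}(E)}-\ln2.$$

Since $\Omega^2/2-\ln2>\Omega^2/5$, it follows from (A.1) that for any events $E_{ij}$,

$$\max_{i,j}\mathbb P_{ij}(E_{ij})\le e^{-\Omega^2}\quad\Longrightarrow\quad\frac1{k^2}\sum_{i,j}\mathbb P_0(E_{ij})<\frac12.\tag{A.2}$$

*Proof of* (i). Apply (A.2) with $E_{ij}=\{\underline f>-\varepsilon\}$ for all $i,j$.

*Proof of* (ii). Let $E_{ij}=\{f_{ij}(\tilde x)>-\varepsilon/2\}$. By (3.2), whatever $\tilde x$ is, the fraction of pairs for which $E_{ij}$ fails is at most $4/k^2\le4/9$. So the conclusion of (A.2) is false, and hence so is its premise.

*Proof of* (iii). Take $k=\lfloor n/2\rfloor$ and $\tau=M/2$. Both $kQ$ and $\tau$ are then at least $\min\{nQ,M\}/3$. Keep $F$ as above. Let $\mathsf G=\mathsf g/\alpha$ with probability $\alpha:=4\varepsilon^2/M^2$, independently of $\zeta$, and $\mathsf G=0$ otherwise.

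Condition (A1) holds. The subgradient contributes $-\ln(1-\alpha)\le3\varepsilon^2/\tau^2$ to the divergence of one answer. The rest of the argument is unchanged. □

**Proposition 1: proof** Let $\varepsilon:=M/(5\sqrt N)$, and let $f_\alpha(x):=-\varepsilon n^{-1/2}\alpha^Tx$ for $\alpha\in\{-1,1\}^n$. Use the first oracle above, quantizing all $n$ coordinates at level $\tau=M/\sqrt n$.

If $\alpha$ and $\alpha'$ differ in one coordinate, one answer has divergence at most

$$\frac{2(2\varepsilon/n)^2}{Q^2}+\frac{3\varepsilon^2}{M^2}\le\frac{11\varepsilon^2}{M^2}.$$

By Pinsker's inequality, the laws of the two runs are within total variation distance $1/2$.

Choose $\alpha$ uniformly at random, and let $Z$ be the fraction of indices with $\alpha_l\tilde x_l\le0$. Then $\mathbb E[Z]\ge1/4$, and therefore $\mathrm{Prob}\{Z\ge1/8\}\ge1/7>e^{-\Omega^2}$. Since $f_\alpha(\tilde x)-\mathrm{Opt}\ge\varepsilon Z$, no width below $\varepsilon/8$ is possible. □

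**Lemma 1: proof** Let $\hat a_y:=(1,a_y)\in\mathbb R^{n+1}$ and $A^0:=\mathbb R^n$. Define recursively

$$B_j:=k^{-1}I+\int_{A^j}\hat a_y\hat a_y^T\,d\pi,\qquad A^{j+1}:=\{y\in A^j:\ \hat a_y^TB_j^{-1}\hat a_y\le32m\}.$$

By concavity of $\ln\det$,

$$\ln\det B_j-\ln\det B_{j+1}\ge\mathrm{tr}\big(B_j^{-1}(B_j-B_{j+1})\big)\ge32m\,\pi(A^j\setminus A^{j+1}).$$

We have $\ln\det(kB_j)\ge0$ for all $j$. Since $\|\hat a_y\|_2^2\le2$, the arithmetic–geometric mean inequality gives $\ln\det(kB_0)\le m$. Summing over $j$ shows that $A:=\bigcap_jA^j$ satisfies $\pi(A)\ge31/32$.

The matrices $B_j$ converge to $B:=k^{-1}I+\int_A\hat a_y\hat a_y^T\,d\pi$, so $\hat a_y^TB^{-1}\hat a_y\le32m$ on $A$. For $v\in\mathbb R^n$, put $\hat v:=(-v^T\bar a,v)$, and note that $\|\hat v\|_2^2\le2\|v\|_2^2$. For $y\in A$,

$$[v^T(a_y-\bar a)]^2=(\hat v^T\hat a_y)^2\le32m\,\hat v^TB\hat v\le64m\,v^TKv.$$

Taking $v=K^{-1}(a_y-\bar a)$ gives $\|e_y\|_2^2\le64m$. □

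This construction uses only integrals and limits, so all objects of Sect. 4 are jointly measurable in $y$ and the history.

**Lemma 2: proof** We first record some bounds. Since $v_y=e_y-\int h_{y'}e_{y'}\,d\rho$, for $y\in A$ we have

$$\|v_y\|_2\le16\sqrt m,\qquad\|\lambda\nabla h_y\|_2\le16\sqrt m,\qquad|\mathrm{div}(\lambda v_y)|=\int\theta'_{y'}\|e_{y'}\|_2^2\,d\rho\le64m.\tag{A.3}$$

Also $\int e_ye_y^T\,d\rho\preceq I$, and $V\ge w^2\ge1/k$. By (A2), given $z$, the conditional moments of order $j\le3$ of $\|G\|_q$ and of $|F-f(x)|$ are at most $C$ and $CQ^j$, respectively.

*Proof of* (4.4). The function $\chi(z):=f(x(z))-b$ is bounded and Lipschitz. For all $z'$,

$$\chi(z')-\chi(z)\ge\mathsf g(x(z))^T(x(z')-x(z)).$$

Hence $\lambda\nabla\chi(z)=J^T\mathsf g(x(z))$ wherever $\chi$ is differentiable, that is, almost everywhere. Gaussian integration by parts against the bounded Lipschitz field $\lambda h_yv_y$ gives

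$$\mathbb E[h_y\,\mathsf g(x)^TJv_y]=\mathbb E[\chi s_y].$$

Conditioning (4.3) on $z$ and substituting this identity proves (4.4).

*The mean.* By (4.1), $\int h_y(x-a_y)\,d\rho=0$, so (4.4) integrates to zero over $A$. Outside $A$ we have $\mathbb E[Y_y]\le(r+\Delta)/2$. As $\pi(A)\ge31/32$, the first inequality in (4.5) follows.

*The subgradient term.* Since $I-\Sigma K^{-1}=(I+k\Sigma)^{-1}$, we can write

$$u_y=-(I+k\Sigma)^{-1}(a_y-x)-\tilde u_y,\qquad\tilde u_y:=\int(1-\theta'_{y'})(e_{y'}^Tv_y)(a_{y'}-\bar a)\,d\rho(y').\tag{A.4}$$

Consider $\tilde u_y$ first. We have $\theta'_{y'}\ne1$ only if $|z^Te_{y'}|>32\sqrt{m\ln k}$. The variable $z^Te_{y'}$ is normal with variance at most $64m$, so this has probability at most $2k^{-8}$. Moreover, $\|\tilde u_y\|_p\le256m\int(1-\theta'_{y'})\,d\rho$, and the integral lies in $[0,1]$. Consequently,

$$\mathbb E[(G^T\tilde u_y)^2]\le Cm^2k^{-8}\le C/k.\tag{A.5}$$

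For the other term in (A.4), fix any vector $G$ and put $c_y:=G^T(I+k\Sigma)^{-1}(a_y-\bar a)$. Then $G^T(I+k\Sigma)^{-1}(a_y-x)=c_y-\int h_{y'}c_{y'}\,d\rho$. Since $\int c_y\,d\rho=0$ and $h_y\le3/2$, the $\rho$-integral of the square of this quantity is at most

$$4\int c_y^2\,d\rho=4\,G^T\Sigma(I+k\Sigma)^{-2}G\le4\,G^T\Sigma(I+k\Sigma)^{-1}G.$$

We claim that

$$G^T\Sigma(I+k\Sigma)^{-1}G\le w_k^2\|G\|_q^2.\tag{A.6}$$

The left side is at most $\|G\|_2^2/k$. This settles setup (E), and gives the bound $(n/k)\|G\|_q^2$ in setup (S).

On the simplex we also have $(G^Ta)^2\le\sum_la_lG_l^2$, so $\Sigma\preceq\mathrm{diag}(\bar a)$. The map $\Sigma\mapsto\Sigma(I+k\Sigma)^{-1}=k^{-1}[I-(I+k\Sigma)^{-1}]$ preserves the semidefinite order. Let $\beta_l:=\min\{\bar a_l,1/k\}$. By Hölder's inequality, the left side of (A.6) is at most

$$\sum_l\beta_lG_l^2\le\|\beta\|_\infty^{2/q}\|\beta\|_1^{1-2/q}\|G\|_q^2\le k^{-2/q}\|G\|_q^2.$$

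This proves (A.6). It holds for every vector $G$, so the dependence of the oracle's answer on $z$ causes no difficulty.

Finally, $\|u_y\|_p\le2+2\int|e_{y'}^Tv_y|\,d\rho\le2+2\|v_y\|_2\le C\sqrt k$. Together with (A.4)–(A.6), this gives

$$\int\mathbb E[(h_yG^Tu_y)^2]\,d\rho\le Cw^2\le CV,\qquad\mathbb E|h_yG^Tu_y|^3\le Ck^{3/2}\le Ck^3V.\tag{A.7}$$

*The value term.* By (A.3),

$$|s_y|\le C\lambda\Big(|z^Te_y|+\int|z^Te_{y'}|\,d\rho\Big)+Cm.$$

Minkowski's inequality then gives $(\mathbb E|s_y|^{24})^{1/24}\le Cm\sqrt{\ln k}\le Ck^{5/4}$.

Let $d:=f(x)-\mathrm{Opt}\in[0,2]$, so that $\mathbb E[d]=r$. Splitting according to whether $|s_y|\le k^{3/2}$, we get, for $j=2,3$,

$$\mathbb E[d^j|s_y|^j]\le4k^{3j/2}r+8k^{-3(24-j)/2}\,\mathbb E|s_y|^{24}\le4k^{3j/2}r+C/k.$$

Since $|F-b|\le|F-f(x)|+d+\Delta$, it follows that

$$\mathbb E|(F-b)s_y|^j\le C\Big[\big((Q+\Delta)m\sqrt{\ln k}\big)^j+k^{3j/2}r+1/k\Big].\tag{A.8}$$

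We have $(Qm\sqrt{\ln k})^2\le\sigma^2$, $(\Delta m\sqrt{\ln k})^2\le Ck^3\Delta$ and $(Q+\Delta)m\sqrt{\ln k}\le Ck^{3/2}$. So (A.8) is at most $CV$ for $j=2$ and at most $Ck^{3/2}V$ for $j=3$.

For $y\notin A$ and $j=2,3$, we have $\mathbb E|Y_y|^j\le C(Q^2+r+\Delta)\le CV$. Together with (A.7) and (A.8), this proves (4.5). □

**Proposition 2: proof** Put $d_t:=f(x_t)-\mathrm{Opt}$ and $\mathcal E:=\sigma\sqrt{\Gamma_L/T}+k^3\Gamma_L/T$. By (2.3), convexity of $f$ and $Q\le\sigma$, it suffices to show that

$$\frac1T\sum_td_t\le\frac\Delta4+C\mathcal E\tag{A.9}$$

with probability at least $1-5e^{-L}$. If $\Delta>8$ or $\Gamma_L>T$, this follows from $d_t\le2$. So assume that $\Delta\le8$ and $L\le\Gamma_L\le T$. Until $c_0$ is chosen, the constants below use only $c_0\le1$.

*A comparison measure.* Let $x_*$ be an optimal solution. There is a probability measure $\nu$, depending only on $x_*$, such that

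$$\mathrm{KL}(\nu\|\pi_1)\le2\Lambda^2w^{-2},\qquad\int[G^T(y-x_*)]^2\,d\nu(y)\le w^2\|G\|_q^2\quad\forall G.\tag{A.10}$$

In setup (E), take $\nu=\mathcal N(x_*,w^2I)$. In setup (S), take the law of the average of $\lceil w^{-2}\rceil$ independent vertices drawn with probabilities $x_*$. Each vertex contributes at most $\ln n$ to the divergence, and its inner product with $G$ has variance at most $\|G\|_\infty^2$.

Let $r_t:=\mathbb E_{|t-1}[d_t]$, $V_t:=\sigma^2+k^3(r_t+\Delta)$ and $Z_{t,y}:=h_{t,y}G_t^T(a_{t,y}-x_*)$. For every $y$,

$$\mathbb E_{|t-1}[Y_{t,y}+Z_{t,y}]\ge r_t/2.\tag{A.11}$$

Indeed, for $y\in A_t$ the left side equals $\mathbb E_{|t-1}[h_{t,y}\,\mathsf g(x_t)^T(x_t-x_*)]$ by (4.4). Here $h_{t,y}\ge1/2$ and $\mathsf g(x_t)^T(x_t-x_*)\ge d_t\ge0$. For $y\notin A_t$, the left side equals $(r_t+\mathrm{Opt}-b)/2$.

*From conditional means to observed quantities.* For all $s$,

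$$1/\Phi(s)=1-s+s^3/\Phi(s)\le1-s+|s|^3.$$

So, for $U=Y$ or $U=Z$ and for each $y$, the product

$$\prod_{t=1}^T\frac{\exp\{\eta\,\mathbb E_{|t-1}[U_{t,y}]-\eta^3\,\mathbb E_{|t-1}|U_{t,y}|^3\}}{\Phi(\eta U_{t,y})}$$

has expectation at most 1. By Markov's inequality, its $\nu$-integral is at most $e^L$ with probability at least $1-e^{-L}$. On that event, Jensen's inequality shows that the $\nu$-integral of its logarithm is at most $L$.

Both third moments are at most $Ck^3V_t$. For $Y$ this is (4.5), and for $Z$ it follows from $|Z_{t,y}|\le3\|G_t\|_q$. Add the two inequalities, and use (A.11) and $\eta k^3\le1$. With probability at least $1-2e^{-L}$,

$$\frac\eta2\sum_tr_t\le\int\sum_t\ln\Phi(\eta Y_{t,y})\,d\nu+\int\sum_t\ln\Phi(\eta Z_{t,y})\,d\nu+C\eta^2\sum_tV_t+2L.\tag{A.12}$$

*The first integral.* By (4.6),

$$\Pi:=\int\prod_t\Phi(\eta Y_{t,y})\,d\pi_1=\prod_t\int\Phi(\eta Y_{t,y})\,d\pi_t.$$

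By (4.5), the $t$-th factor on the right has conditional mean at most $\exp\{\eta(r_t+\Delta)/64+C\eta^2V_t\}$. The Donsker–Varadhan inequality bounds the first integral in (A.12) by $\mathrm{KL}(\nu\|\pi_1)+\ln\Pi$. By Markov's inequality, with probability at least $1-e^{-L}$,

$$\int\sum_t\ln\Phi(\eta Y_{t,y})\,d\nu\le\frac{2\Lambda^2}{w^2}+L+\frac\eta{64}\sum_t(r_t+\Delta)+C\eta^2\sum_tV_t.\tag{A.13}$$

*The second integral.* The function $\psi(s)=s^2/(1+\sqrt{1+s^2})$ is even and convex. It satisfies

$$|\psi'|\le1,\qquad\psi(2s)\le4\psi(s),\qquad\frac{\min\{s^2,|s|\}}{1+\sqrt2}\le\psi(s)\le\frac{s^2}2.$$

It follows that $\psi(s_1-s_2)\le2\psi(s_1)+2\psi(s_2)$. Also $\ln\Phi(s)\le s+\min\{s^2,3|s|\}\le s+8\psi(s)$.

Take $s_1=\eta h_{t,y}G_t^T(a_{t,y}-y)$ and $s_2=\eta h_{t,y}G_t^T(x_*-y)$, so that $s_1-s_2=\eta Z_{t,y}$. Then

$$\ln\Phi(\eta Z_{t,y})\le s_1-s_2+16\psi(s_1)+16\psi(s_2)=\eta\big[\varphi_{t,y}(a_{t,y})-\varphi_{t,y}(x_*)\big]+32\psi(s_2).$$

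By (A.10), $\int32\psi(s_2)\,d\nu\le36\eta^2w^2\|G_t\|_q^2$. Since $\varphi_{t,y}$ is convex and $\|\nabla\varphi_{t,y}\|_q\le26\|G_t\|_q$, inequality (2.2) bounds the sum of the brackets, for every $y$, by $\Lambda^2/\gamma+C\gamma\sum_t\|G_t\|_q^2$.

By (A2), $\mathbb E\exp\{\sum_t\|G_t\|_q^2\}\le e^T$. So $\sum_t\|G_t\|_q^2\le T+L\le2T$ with probability at least $1-e^{-L}$. On that event,

$$\int\sum_t\ln\Phi(\eta Z_{t,y})\,d\nu\le C\eta\Lambda\sqrt T+C\eta^2w^2T.\tag{A.14}$$

*Conclusion.* Let $\bar r:=T^{-1}\sum_tr_t$. Combine (A.12)–(A.14) and divide by $\eta T$. With an absolute constant $C_1\ge1$,

$$\frac{\bar r}2\le\frac{\bar r+\Delta}{64}+C_1\eta\big[\sigma^2+k^3(\bar r+\Delta)\big]+\frac{3\Gamma_L}{\eta T}+\frac{C\Lambda}{\sqrt T}.$$

Choose $c_0:=1/(64C_1)$. Using the definition of $\eta$ and the inequality $\Lambda\le\sigma\sqrt{\Gamma_L}$, we get $\bar r/2\le(\bar r+\Delta)/32+C\mathcal E$. Thus $\bar r\le\Delta/15+C\mathcal E$.

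Finally, $0\le d_t\le2$ implies $\mathbb E_{|t-1}[e^{d_t/2}]\le1+(e-1)r_t/2\le e^{r_t}$. Therefore $T^{-1}\sum_td_t\le2\bar r+2L/T$ with probability at least $1-e^{-L}$. The exceptional events have total probability at most $5e^{-L}$, and (A.9) follows. □

**Theorem 2: proof** Let $M=1$. Make one call at $a_1$, and let $F_0$ be the reported value. By (A2), with probability at least $1-e^{-\Omega^2-1}$, the interval

$$\big[F_0-Q\sqrt{\Omega^2+2}-2,\ F_0+Q\sqrt{\Omega^2+2}\big]$$

contains both Opt and $f(a_1)$. Its length is at most $C\Omega$, which settles the case $N=1$.

For $N\ge2$, let $j_0:=\lfloor\log_2N\rfloor$. Starting from this interval, run stages $j=j_0,j_0-1,\dots,1$ with

$$T_j:=\lfloor2^{-j}N\rfloor\ge2^{-j-1}N,\qquad L_j:=\Omega^2+j+2.$$

The stages use at most $N-1$ calls. Apply Proposition 2 to each stage, conditionally on the earlier ones. The total probability of failure is at most

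$$e^{-\Omega^2}\Big(e^{-1}+7e^{-2}\sum_{j\ge1}e^{-j}\Big)<e^{-\Omega^2}.$$

The length of the last interval is deterministic and does not exceed

$$C4^{-j_0}\Omega+C\sum_{j\ge1}4^{-j}\bigg[\sigma\sqrt{\frac{2^j(\Gamma+j+2)}N}+\frac{k^32^j(\Gamma+j+2)}N\bigg].$$

Since $4^{-j_0}\le4N^{-2}$, this is bounded by the right side of (3.4). □

**Corollary 1: proof** For the lower bound, combine Proposition 1 with Theorem 1(ii) for $q=2$ and $n\ge\max\{6,M/Q\}$. Both feasible sets lie in the unit ball.

For the upper bound, let $t:=(M/Q)^{2/3}\kappa^{-1/3}\ge1$. Take $k:=\lceil t\rceil+1\le3t$ and $w:=k^{-1/2}$. Then $\ln k\le2\kappa$ and $m\le2k$, so

$$\sigma\le C\kappa^{1/6}Q^{1/3}M^{2/3}\le CMk^{-1/2}.$$

Since $\Gamma=k+\Omega^2$, we get $\sigma\sqrt\Gamma\le CM+\sigma\Omega$. Moreover, $k^7\Gamma\le C(M/Q)^{16/3}\Omega^2\le CN$. So the second term of (3.4) is at most $C$ times the first. □

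**Corollary 2: proof** The lower bound follows from Theorem 1(ii).

For the upper bound, take $w:=\sigma_*/M\in[Q/M,1]$, and let $k_*$ be as in the proof of Theorem 1.

- If $k_*\le n$, take $k:=\lceil k_*\rceil+1$. Then $k^{-1/q}\le w$ and $mQ\le6\sigma_*$.
- If $k_*>n$, take $k:=\lceil(M/Q)^2\rceil+1$. Then $\sqrt{n/k}\le w$ and $mQ\le C\kappa\sigma_*$.

In both cases $w\ge w_k$ and $k\le3(M/Q)^2$, so $\sigma\le C\kappa^{3/2}\sigma_*$. Hence

$$\sigma\sqrt\Gamma\le C\kappa^{3/2}\big(M\sqrt{\ln n}+\sigma_*\Omega\big).$$

Finally, $k^6\Gamma w^{-2}\le C(M/Q)^{16}(\Omega^2+\ln n)\le CN$. So the second term of (3.4) is again at most $C$ times the first. □
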